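# Discrimination-Free Insurance Pricing at Optimal Rates under Unknown Privatization Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrimination-free premiums are built from group-specific estimates of expected loss. When group membership is recorded through randomized response, Zhang, Liu and Shi (2025) obtain these estimates by minimizing a noise-corrected empirical risk. If the noise rate is unknown, their guarantee requires an anchor point and two assumptions on a noise estimator, and it carries an additive penalty.

This paper improves their guarantees for both known and unknown noise. For every bounded loss and hypothesis class, we reduce the penalty to its optimal order and show that knowledge of the optimal risk can replace knowledge of the noise rate. For standard claims models, including compound Poisson claims with unknown severity law, we determine the minimax rate and attain it without the noise rate or an anchor point. With two groups, $n$ policies, a class of log-size $d$ and privacy level $\epsilon\le1$, this rate is $\sqrt{d/(\epsilon n)}+d/(\epsilon^2n)$. Corrected risk minimization has worst-case error of order at least $\sqrt{d/(\epsilon^2n)}$, even when given the noise rate.

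*Keywords: Discrimination-free premium; Local differential privacy; Unknown noise rate; Collective risk model; Minimax rates*

## 1 Introduction

An insurer that wishes to avoid proxy discrimination must learn how expected claims vary across protected groups, although it may not be allowed to see who belongs to them. Zhang, Liu and Shi (2025), hereafter ZLS, let a trusted third party (TTP) fit the group-specific models from privatized attributes. Their two main theorems bound the excess risk under known and unknown noise rates.

Two difficulties remain. The result for unknown noise relies on an anchor point, a risk profile at which only one group occurs. At such a profile the other groups' expected claims, and hence the discrimination-free premium, are not determined by the population. In addition, the corrected risk ignores what the claims themselves reveal: differences between groups create excess dispersion and skewness, which are observed without privacy noise.

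We make three contributions.

1. In the full generality of ZLS, one procedure improves both of their bounds under their own assumptions. For $K$ groups and $\epsilon\le1$, the penalty for unknown noise falls by a factor of order $K/\epsilon$, and the new penalty is optimal within a factor of four.
2. If the square of the expected claim has an unbiased estimator, as in the collective risk model, the optimal known-noise rate for this model class is attainable with no information about the noise.
3. If the cube also has one and there are two groups, a new estimator beats corrected risk minimization with known noise. Matching lower bounds show that this gain is impossible with only two moments or with more than two groups.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the procedures and guarantees, and Section 5 concludes. All proofs are in the Appendix.

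## 2 Relation to Existing Literature

### 2.1 Fairness in Insurance Pricing

The discrimination-free premium is due to Lindholm et al. (2022). Mozannar et al. (2020) study fair classification with privatized attributes. The closest work is ZLS, whose data setting and corrected risk we adopt. We know of no sharper guarantee for their problem.

### 2.2 Learning under Privacy and Noise Constraints

Unbiased loss correction was developed by Natarajan et al. (2013), van Rooyen and Williamson (2015) and Patrini et al. (2017). Unknown noise rates are usually handled through anchor or tail conditions (Blanchard et al., 2016; Reeve and Kabán, 2019). We instead increase the correction until the fitted risk reaches a target. This adapts the discrepancy principle of Morozov (1966). Toner and Storkey (2023) use a related floor on the training loss, computed from a given noise rate.

Several recent papers privatize only part of each record. Ma et al. (2025) treat nonparametric regression with private responses and some public features. Chua et al. (2026) give tight rates for convex optimization with private labels, and Kormos and van der Vaart (2026) study semiparametric inference. In these works the mechanism is known.

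### 2.3 Misclassified Regressors and Moment Methods

It is known that the outcome distribution can identify a regression on a misclassified category. Chen et al. (2008) use a third-moment restriction, and Hahn and Xia (2016) use parametric mixtures with distinct components. Wu and Yang (2020) obtain optimal rates for Gaussian mixtures by projecting estimated moments onto the model, a step we also use. Our bounds hold in finite samples, uniformly over rare and nearly identical groups, and need no model for group membership given the covariates.

To avoid such a model we use defensive forecasting (Vovk et al., 2005), in the spirit of multicalibration (Hébert-Johnson et al., 2018). The tests come from convex optimization, as in Goldenshluger et al. (2015), and are truncated following Catoni (2012).

## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

Let $X$ be the non-sensitive attributes, after any fixed transformation. Let $D\in[K]$, $K\ge2$, be the sensitive attribute and $Y$ the outcome.

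**Definition 3.1.** The *best-estimate price* is $\mu(X,D)=\mathbb E[Y\mid X,D]$. For a reference distribution $\mathbb P^*$, the *discrimination-free price* is $h^*(X)=\sum_k\mathbb P^*(k)\mu(X,k)$.

Scores $f=(f_1,\dots,f_K)$ have risk $\mathcal R(f)=\mathbb E\,L(f_D(X),Y)$, and $f^*$ minimizes $\mathcal R$ over $\mathcal F^K$. For squared loss we use
$$\mathcal E(f)=\mathbb E\big(f_D(X)-\mu(X,D)\big)^2\ \ge\ \mathcal R(f)-\mathcal R(f^*).$$
This also controls the premium $h_f=\sum_k\mathbb P^*(k)f_k$. By Cauchy–Schwarz, $\mathbb E[(h_f-h^*)^2/\Omega]\le\mathcal E(f)$, where $\Omega=\sum_k\mathbb P^*(k)^2/\mathbb P(D=k\mid X)$.

### 3.2 Data Setting with Privatized Sensitive Attributes

The TTP observes $n$ i.i.d. copies of $X$, the claims record (which includes $Y$), and a report $S$. Given $D$, and independently of everything else, $S=D$ with probability $\pi=e^\epsilon/(K-1+e^\epsilon)$. Each other value has probability $\bar\pi=1/(K-1+e^\epsilon)$. Put
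$$a=\pi-\bar\pi>0,\qquad C_1=\frac{\pi+K-2}{K\pi-1}=\frac1K+\frac{1-1/K}{a}.$$
Then $1\le C_1\le1/a$, and $a\asymp\epsilon/K$ for $\epsilon\le1$. For $c\in\mathbb R$, define
$$\ell_{f,c}(x,y,s)=c\,L(f_s(x),y)+\frac{1-c}{K-1}\sum_{k\ne s}L(f_k(x),y),$$
with mean $\mathcal R_c(f)$ and sample mean $\hat{\mathcal R}_c(f)$. Averaging over $S$ gives the identity of ZLS, $\mathcal R_{C_1}=\mathcal R$. Let $\mathcal F_{LDP}=\{\ell_{f,C_1}:f\in\mathcal F^K\}$, and let $\Re_n$ denote Rademacher complexity.

As in ZLS, minimizers are assumed to exist and suprema to be measurable. The symbol $\lesssim$ hides absolute constants.

### 3.3 Inference Problem

Let $0\le L\le M$ and $\tau_n=M\sqrt{\log(1/\delta)/(2n)}$. Theorem 4.3 of ZLS states that, with probability at least $1-\delta$, the minimizer of $\hat{\mathcal R}_{C_1}$ satisfies
$$\mathcal R(\hat f)-\mathcal R(f^*)\le4\Re_n(\mathcal F_{LDP})+2(2C_1-1)\tau_n.\tag{1}$$
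For unknown noise, their assumptions yield an estimate with $\mathbb P(|\hat C_1-C_1|>\tilde\epsilon)\le\delta$. Their Theorem 4.6 then gives, with probability at least $1-3\delta$ and for a class $\mathcal F_{\tilde\epsilon}\supseteq\mathcal F_{LDP}$,
$$\mathcal R(\hat f)-\mathcal R(f^*)\le4\Re_n(\mathcal F_{\tilde\epsilon})+2(2C_1-1+2\tilde\epsilon)\tau_n+4M\tilde\epsilon.\tag{2}$$
We ask how much of the last term of (2) is necessary, and when the order of (1) can be beaten.

## 4 Discrimination-free Pricing with Unknown Noise Rates

### 4.1 Pricing under a General Loss

The starting point is that an under-corrected fit certifies its own fully corrected risk. Write $\hat V(c)=\min_{f\in\mathcal F^K}\hat{\mathcal R}_c(f)$.

**Lemma 4.1.** *Let $1\le c\le c'$ and let $f$ minimize $\hat{\mathcal R}_c$. For any real-valued loss, $\hat V(c')\le\hat{\mathcal R}_{c'}(f)\le\hat V(c)$.*

**Procedure 4.2 (Risk calibration).** The inputs are a starting value $\underline c\ge1$, a target $\bar R\in(-\infty,\infty]$ and a slack $\tau\ge0$.

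*Step 1: Calibration.* Let $\hat c$ be the smallest $c\ge\underline c$ with $\hat V(c)\le\bar R+(2c-1)\tau$. If there is none, let $\hat c=\underline c$.

*Step 2: Training.* Return a minimizer $\hat f$ of $\hat{\mathcal R}_{\hat c}$.

Since $\hat V$ is continuous and nonincreasing on $[1,\infty)$, Step 1 is a monotone search in one variable.

**Theorem 4.3.** *Let $0\le L\le M$ and $\tau=\tau_n$. The inputs $\underline c$ and $\bar R$ may depend on the data. Suppose that, for constants $c_0\ge1$ and $\gamma\in[0,\infty]$, with probability at least $1-\delta_0$,*
$$c_0\le\underline c\le C_1,\qquad \mathcal R(f^*)\le\bar R\le\mathcal R(f^*)+\gamma.\tag{3}$$
*Then, with probability at least $1-\delta_0-2\delta$,*
$$\mathcal R(\hat f)-\mathcal R(f^*)\le2\Re_n(\mathcal F_{LDP})+2(2C_1-1)\tau_n+\min\{\gamma,\ aM(C_1-c_0)\}.$$
*If $\bar R\equiv\infty$, the probability is at least $1-\delta_0-\delta$.*

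**Remark 1.** Taking $\underline c=C_1$ and $\bar R=\infty$ gives (1) with the complexity term halved. Under the assumptions of (2), take $\underline c=\max\{1,\hat C_1-\tilde\epsilon\}$, $c_0=\max\{1,C_1-2\tilde\epsilon\}$ and $\bar R=\infty$. Every term of (2) improves, and $4M\tilde\epsilon$ becomes $2aM\tilde\epsilon$.

**Remark 2.** The choice $\underline c=1$ is always valid and uses no information about the noise. A TTP that knows $\mathcal R(f^*)$ therefore attains the known-noise bound without an anchor point.

**Proposition 4.4.** *Fix $1\le c_0\le\bar c$ and $\gamma$. Let $\bar a$ be the value of $a$ at $C_1=\bar c$, and let $g=\min\{\gamma,\bar aM(\bar c-c_0)\}$. There are a loss in $[0,M]$, a class, and two populations with $C_1\in[c_0,\bar c]$ that satisfy (3) with the same fixed inputs, such that for every $n$, every estimator has expected excess risk at least $g/4$ on one of them.*

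### 4.2 Pricing under a Second-Moment Condition

From now on the loss is squared error, and the monetary unit is chosen so that $0\le\mu\le1$. Common claims models supply the target $\bar R$.

**Assumption M$_m$ (Estimable powers).** The class $\mathcal F$ is finite and takes values in $[0,1]$. There are statistics $H_1=Y,H_2,\dots,H_m$ of the claims record, known constants $\kappa\ge1$ and $\rho>0$, and some $f^\circ\in\mathcal F^K$ such that, for $j\le m$,
$$\mathbb E[H_j^2\mid X,D]\le\kappa,\qquad\big\|\mathbb E[H_j\mid X,D]-f^\circ_D(X)^j\big\|_{L^2}\le\rho.$$
We fix $\delta\in(0,1/3)$ and $n\ge2$, and enlarge $\rho$ if needed so that $\rho^2\ge\log(n|\mathcal F|/\delta)/n$.

**Example.** In each of the following models, $\mathbb E[H_j\mid X,D]=\mu^j$ exactly.

- *Compound Poisson claims.* Given $(X,D)$, let $Y=\sum_{i\le N}Z_i$, with bounded Poisson frequency and an unknown severity law of bounded second moment. Sum the products over ordered tuples of distinct claims:
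$$H_2=Y^2-\sum Z_i^2,\qquad H_3=Y^3-3Y\sum Z_i^2+2\sum Z_i^3.$$
- *Gamma claims with known dispersion.* Here $Y=\mu\xi$, with $\xi$ independent and of known law. Take $H_j=Y^j/\mathbb E\xi^j$.
- *Binomial claims.* If $N=mY\sim\mathrm{Bin}(m,\mu)$, take $H_j=\binom Nj/\binom mj$ and $\kappa=1$.

The tolerance $\rho$ allows mild misspecification and also covers infinite classes. For a bounded Lipschitz family with $q$ parameters, let $\mathcal F$ be an $n^{-1/2}$-net, so that $\log|\mathcal F|=O(q\log n)$. Nothing is assumed about $\mathbb P(D\mid X)$.

**Theorem 4.5.** *Under Assumption M$_2$, Procedure 4.2 can be run with a modified loss, and with no information about $\pi$, so that with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\lesssim\kappa\sqrt K\,\rho/a.$$

### 4.3 Pricing under a Third-Moment Condition with Two Groups

Let $K=2$, code $D$ and $S$ as $\pm1$, and assume M$_3$. Put
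$$U=(H_1,H_2,H_3,S,SH_1),\qquad u(x)=\mathbb E[U\mid X=x],\qquad\beta=\sqrt{5\kappa}.$$
Then $\mathbb E[|U|^2\mid X]\le\beta^2$. Let $B\subset\mathbb R^5$ be the closed ball of radius $\beta$ about the origin.

For $p\in[0,1]$ write $p_+=p$ and $p_-=1-p$. For group means $t\in[0,1]^2$ and a candidate value $\alpha\in(0,1]$ of $a$, the model moments are
$$u_\alpha(p,t)=\Big(\sum_kp_kt_k,\ \sum_kp_kt_k^2,\ \sum_kp_kt_k^3,\ \alpha(p_+-p_-),\ \alpha(p_+t_+-p_-t_-)\Big)\in B.$$
Let $r_\alpha(v)=\min_{p,t}|u_\alpha(p,t)-v|$ and $\Gamma_\alpha=1/(\rho\sqrt\alpha)+1/\alpha^2$.

The first lemma turns approximate moments into prices. It remains valid when the noise is underestimated.

**Lemma 4.6.** *There are an absolute constant $A_0$ and continuous maps $\Phi_{\alpha'}:B\to[0,1]^2$ such that, for all $0<\alpha\le\alpha'\le1$ and all $p,t,v$,*
$$\sum_kp_k\big(\Phi_{\alpha',k}(v)-t_k\big)^2\le A_0\Gamma_\alpha\big\{\rho^2+|u_\alpha(p,t)-v|^2+r_{\alpha'}(v)^2\big\}.$$

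The function $u$ cannot be learned at a uniform rate, because $\mathbb P(D\mid X)$ is arbitrary. It will be enough to forecast it well against finitely many tests.

**Lemma 4.7.** *Let $z_j:\mathcal X\times B\to\mathbb R^5$, $j\in J$, be finitely many maps, measurable in $x$ and continuous in $v$, with $|z_j|\le2\beta$. There are forecasts $v_i:\mathcal X\to B$, each computed from the first $i-1$ observations, such that with probability at least $1-\delta/2$, for all $j$,*
$$\bar{\mathbb E}\big[2\langle z_j,u-v\rangle-\tfrac12|z_j|^2\big]\le256\beta^2\log(4|J|/\delta)/n.$$
*Here $\bar{\mathbb E}G=n^{-1}\sum_{i=1}^n\int G(x,v_i(x))\,d\mathbb P_X(x)$.*

**Procedure 4.8 (Moment calibration).** Let $\mathcal A=\{1/n,2/n,\dots,1\}$.

*Step 1: Tests.* For $j=(g,\alpha,\alpha')\in\mathcal F^2\times\mathcal A\times(\mathcal A\cup\{0\})$ and given $(x,v)$, let
$$\lambda_j(p)=\frac1{A_0\Gamma_\alpha}\sum_kp_k\big(\Phi_{\alpha',k}(v)-g_k(x)\big)^2,$$
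with $\lambda_j\equiv0$ if $\alpha'=0$. Let $p_j$ maximize $\lambda_j(p)-|u_\alpha(p,g(x))-v|^2$ over $[0,1]$. Set $z_j(x,v)=u_\alpha(p_j,g(x))-v$.

*Step 2: Forecasting.* Compute $v_1,\dots,v_n$ from Lemma 4.7.

*Step 3: Selection.* Let $\hat a$ be the largest $\alpha\in\mathcal A$ with $n^{-1}\sum_ir_\alpha(v_i(X_i))^2\le A_1\kappa\rho^2$, where $A_1$ is a large absolute constant. If there is none, let $\hat a=1$.

*Step 4: Aggregation.* Return $\hat f(x)=n^{-1}\sum_i\Phi_{\hat a}(v_i(x))$.

**Theorem 4.9.** *Let $K=2$ and let Assumption M$_3$ hold. Procedure 4.8 uses no information about $\pi$, and with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\lesssim\kappa\Big(\frac\rho{\sqrt a}+\frac{\rho^2}{a^2}\Big).$$

### 4.4 Limits of Pricing under Privatized Attributes

Let $\mathcal P_m(\mathcal F)$ consist of the populations with $mY\mid X,D\sim\mathrm{Bin}(m,\mu(X,D))$ and $\mu(\cdot,k)\in\mathcal F$ for all $k$. They satisfy M$_m$ for every $\rho$. The loss is bounded by one, so (1) also applies to them.

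**Theorem 4.10.** *Let $\epsilon\le1$, let $d,m\ge1$ be integers, and let $\rho_0=\sqrt{d/n}$. In each case below there is a class with $|\mathcal F|\le4^d$ for which $\sup_{\mathcal P_m(\mathcal F)}\mathbb E\,\mathcal E(\hat f)$ has the stated lower bound. The constant $c_m>0$ depends only on $m$.*

*(a) If $K=2$, the bound is $c_m\min\{1,\rho_0/\sqrt a+\rho_0^2/a^2\}$ for every estimator, even with $\pi$ known.*

*(b) If $K\ge3$ or $m\le2$, it is $c_m\min\{1,\sqrt K\rho_0/a\}$ for every estimator, even with $\pi$ known.*

*(c) If $K=2$ and $n/d$ exceeds an absolute constant, it is $c_m\min\{1,\rho_0/a\}$ for the minimizer of $\hat{\mathcal R}_{C_1}$.*

*(d) If $K=2$ and $m=1$, it is $1/64$ under one of the two values $a$ and $2a$, for every estimator that is not told which holds.*

**Remark 3.** Take $\delta=1/n$ in Theorems 4.5 and 4.9. For fixed $\kappa$ and $m$, $\epsilon\le1$, $d\ge\log n$ and $\rho\asymp\rho_0$, the worst-case minimax rate over classes of size at most $4^d$ is then as follows, capped at one. It is the same whether or not $\pi$ is known.

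| | $K=2$ | $K\ge3$ |
|---|---|---|
| $m=2$ | $\rho_0/a$ | $\sqrt K\rho_0/a$ |
| $m\ge3$ | $\rho_0/\sqrt a+\rho_0^2/a^2$ | $\sqrt K\rho_0/a$ |

**Remark 4.** To reach a small error $e$ with two groups, Procedure 4.8 needs on the order of $d/(\epsilon e^2)+d/(\epsilon^2e)$ policies. By part (c), the estimator of ZLS needs order $d/(\epsilon^2e^2)$. Parts (b) and (d) show that some condition on the claims is necessary, both for this gain and for dispensing with the noise rate.

**Remark 5.** For $K=2$, parts (a) and (b) hold for every $\epsilon$-LDP channel $Q_\pm$ (cf. Kairouz et al., 2016). Such a channel is simulated by drawing from $(\pi Q_S-\bar\pi Q_{-S})/a$.

## 5 Conclusion

For general losses, a bound on the optimal risk can stand in for the noise rate, and the remaining cost is determined within a constant. In standard claims models the noise rate can be dropped at no cost in minimax rate. With two groups, the skewness of claims lowers the leading privacy factor from $1/\epsilon$ to $1/\sqrt\epsilon$.

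The last two conclusions require Assumption M$_m$, which substantial unmodelled heterogeneity would violate. Procedure 4.8 enumerates the class and may return scores outside it, so an efficient version remains to be found. For three or more groups, our lower bound concerns randomized response only.

## Appendix: Proofs

### A.1 Lemma 4.1

The map $c\mapsto\hat{\mathcal R}_c(f)$ is affine. At $1/K$ all groups have equal weight, and for a tuple with equal entries the corrected risk does not depend on $c$. Hence
$$\hat{\mathcal R}_{1/K}(f)=\frac1K\sum_k\hat{\mathcal R}_c(f_k,\dots,f_k)\ge\hat V(c)=\hat{\mathcal R}_c(f).$$
Since $c>1/K$, the slope is nonpositive, so $\hat{\mathcal R}_{c'}(f)\le\hat V(c)$. The other inequality holds by the definition of $\hat V$. ∎

### A.2 Theorem 4.3

Let $\Delta=\sup_f\{\mathcal R(f)-\hat{\mathcal R}_{C_1}(f)\}$. Symmetrization gives $\mathbb E\Delta\le2\Re_n(\mathcal F_{LDP})$. For $c\ge1$, $\ell_{f,c}$ takes values in $[(1-c)M,cM]$, an interval of length $(2c-1)M$. We work on the event (3).

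**Step 1: The procedure does not over-correct.** By Hoeffding's inequality, with probability at least $1-\delta$,
$$\hat V(C_1)\le\hat{\mathcal R}_{C_1}(f^*)\le\bar R+(2C_1-1)\tau_n.$$
This holds surely if $\bar R\equiv\infty$. Thus $C_1$ meets the calibration condition and $\hat c\le C_1$. Lemma 4.1 gives $\mathcal R(\hat f)\le\hat V(\hat c)+\Delta$.

**Step 2: The bound with $\gamma$.** We have $\hat V(\hat c)\le\mathcal R(f^*)+\gamma+(2C_1-1)\tau_n$. By McDiarmid's inequality, $\Delta\le\mathbb E\Delta+(2C_1-1)\tau_n$ with probability at least $1-\delta$.

**Step 3: The bound with $c_0$.** By Lemma 4.1, $\hat V(\hat c)\le\hat V(c_0)\le\hat{\mathcal R}_{c_0}(f^*)$. One observation changes $\Delta+\hat{\mathcal R}_{c_0}(f^*)$ by at most $2(2C_1-1)M/n$. So, with probability at least $1-\delta$, this sum is at most $\mathbb E\Delta+\mathcal R_{c_0}(f^*)+2(2C_1-1)\tau_n$. Since $\mathcal R_c$ is affine in $c$,
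$$\mathcal R_{c_0}(f^*)-\mathcal R(f^*)=\frac{C_1-c_0}{C_1-1/K}\big\{\mathcal R_{1/K}(f^*)-\mathcal R(f^*)\big\}\le aM(C_1-c_0).$$
Here we used that the term in braces is at most $(1-1/K)M$.

Which term attains the minimum in the theorem is not random, so only one of Steps 2 and 3 is needed. ∎

### A.3 Proposition 4.4

Let $X$ be constant, $D$ uniform, and $\mathcal F=\{0,1,\dots,K\}$. Set $L(0,y)=g/2$ and $L(t,y)=M\mathbf 1\{t\ne y\}$ for $t\ne0$. Define $b$ by $M(1-b)(1-1/K)=g$.

In the first population, $Y=D$ and $a=\bar a$. In the second, $Y=D$ with probability $b$ and is otherwise an independent uniform draw, while $a=\bar a/b$. The inequality $g\le\bar aM(\bar c-c_0)$ says exactly that the second population has $C_1\ge c_0$. In both, $Y$ is uniform, and $S$ copies $Y$ with probability $\bar a$ and is otherwise an independent uniform draw. The observations therefore have the same law.

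For group $k$, action $k$ has risks $(0,g)$ in the two populations, and action $0$ has risks $(g/2,g/2)$. Any other action has risk at least $g$ in both. The optimal risks are $0$ and $g/2$, so $\underline c=c_0$ and $\bar R=g/2$ satisfy (3). The two risks of any rule sum to at least $g$, so its two excess risks sum to at least $g/2$. ∎

### A.4 Theorem 4.5

Let $\varrho=\sqrt K\rho$. We may assume $\varrho\le1$, because $\mathcal E\le1$. Let $\bar H_j$ be $H_j$ clipped to $[-1/\varrho,1/\varrho]$, so that $\mathbb E|H_j-\bar H_j|\le\kappa\varrho$. Run Procedure 4.2 with
$$L(t)=t^2-2t\bar H_1+\bar H_2,\qquad\underline c=1,\qquad\bar R=6\kappa\varrho,\qquad\tau=11\kappa\varrho.$$
For this loss and every $f\in\mathcal F^K$,
$$\big|\mathcal R(f)-\mathbb E(f_D-f_D^\circ)^2\big|=\big|\mathbb E[\bar H_2-(f_D^\circ)^2]-2\mathbb E[f_D(\bar H_1-f_D^\circ)]\big|\le3(\rho+\kappa\varrho)\le\bar R.$$
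In particular, $\mathcal R(f^\circ)\le\bar R$.

The variable $\ell_{f,C_1}/(2C_1-1)$ is bounded by $4/\varrho$ and has second moment at most $16\kappa$. Also $\log(2|\mathcal F|^K/\delta)\le n\varrho^2$. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$\max_f|\hat{\mathcal R}_{C_1}(f)-\mathcal R(f)|\le(2C_1-1)\big(\sqrt{32\kappa}+\tfrac{16}3\big)\varrho\le(2C_1-1)\tau.$$
On this event $C_1$ meets the calibration condition, so $\hat c\le C_1$. Lemma 4.1 then gives $\mathcal R(\hat f)\le\bar R+2(2C_1-1)\tau$. Finally,
$$\mathcal E(\hat f)\le2\mathbb E(\hat f_D-f_D^\circ)^2+2\rho^2\lesssim\kappa\varrho\,C_1\le\kappa\varrho/a.\qquad∎$$

### A.5 Lemma 4.6

Consider two configurations $(p,t)$ and $(p',t')$. Write $\bar t=\sum_kp_kt_k$ and $s=\sqrt{p_+p_-}\,|t_+-t_-|$, and likewise with primes. Let $e=|u_\alpha(p,t)-u_{\alpha'}(p',t')|$. Steps 1–3 show that, if $s'>0$ and $\alpha\le\alpha'$,
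$$\sum_kp_k(t_k-t_k')^2\lesssim\frac e{\sqrt\alpha}+\frac{e^2}{\alpha^2}+\frac{e^2}{\alpha's'^2}.\tag{A.1}$$
By continuity we may assume $s>0$. By swapping the labels we may assume $p'_+\le1/2$.

**Step 1: Polar coordinates.** Choose $\theta\in(-\pi/2,\pi/2)$ with $\cos^2\theta=p_+$ and with the sign of $t_+-t_-$. In this proof $\pi$ denotes the usual constant. Put $\varphi=2\theta$. Then
$$t_+=\bar t+s\tan\theta,\qquad t_-=\bar t-s\cot\theta.$$
The coordinates $u_1,\dots,u_5$ of $u_\alpha(p,t)$ satisfy
$$u_1=\bar t,\qquad u_2-u_1^2=s^2,\qquad u_3-3u_1u_2+2u_1^3=-2s^3\cot\varphi,$$
$$u_4=\alpha\cos\varphi,\qquad u_5-u_1u_4=\alpha s\sin\varphi.$$
Hence each of $\bar t$, $s^2$, $s^3\cot\varphi$, $\alpha\cos\varphi$ and $\alpha s\sin\varphi$ is within $E:=7e$ of its primed version.

Define
$$\sigma=|\sin\varphi'|,\qquad\omega=|\mathrm e^{i\varphi}-\mathrm e^{i\varphi'}|=2|\sin(\theta-\theta')|,\qquad\Lambda=s'^2\omega^2/\sigma^2.$$
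Since $|t'_+-t'_-|\le1$, we have $s'\le\sigma/2$ and $\Lambda\le1$. Changing $\bar t$, $s$ and $\theta$ one at a time gives
$$\sum_kp_k(t_k-t'_k)^2\le3\{(\bar t-\bar t')^2+(s-s')^2+\Lambda\}\le6E+3\Lambda.$$
It remains to bound $\Lambda$.

**Step 2: Small dispersion.** The bound on $\alpha\cos\varphi$ gives $\alpha(2p_+-1)\le\alpha'\zeta$, where $\zeta=2p'_+-1+E/\alpha'$. If $\zeta\ge0$, then $p_+\le1\le2p'_++E/\alpha'$. If $\zeta<0$, then $2p_+-1\le\zeta$, because $\alpha\le\alpha'$. As $2p'_+\le4p'_+p'_-=\sigma^2$, in both cases
$$\max\{p_+,p'_+\}\le q:=\sigma^2+E/\alpha'.$$
Therefore $\omega\le2(\cos\theta+\cos\theta')\le4\sqrt q$, and
$$\Lambda\le16s'^2q/\sigma^2\le16s'^2+4E/\alpha'.\tag{A.2}$$
If $s'^2\le2E$, this is at most $32E+8E^2/(\alpha's'^2)$, which proves (A.1).

**Step 3: Large dispersion.** Suppose $s'^2>2E$. Then $s'^2/2\le s^2\le3s'^2/2$ and $|s-s'|\le E/s'$. We have $\alpha\omega\le|\alpha\mathrm e^{i\varphi}-\alpha'\mathrm e^{i\varphi'}|$. Bounding the real and imaginary parts, and using $|\sin\varphi|\le\sigma+\omega$, gives
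$$\alpha\omega\le E+E/s'+\alpha(\sigma+\omega)E/s'^2.$$
Since $E/s'^2<1/2$ and $s'\le1/2$, it follows that $\omega\le3E/(\alpha s')+2\sigma E/s'^2$. Thus
$$\Lambda\le18E^2/(\alpha^2\sigma^2)+4E.\tag{A.3}$$
Suppose $q\ge1/4$. Then either $\sigma^2\ge1/8$ and (A.3) proves (A.1), or $E/\alpha'\ge1/8$ and $\Lambda\le1\le64E^2/\alpha^2$.

Now suppose $q<1/4$. Then $\cos\varphi$ and $\cos\varphi'$ are at most $-1/2$. The two points lie on an arc of length $2\pi/3$, so $\omega\le2|\sin(\varphi-\varphi')|$. The third moment gives
$$s^3|\cot\varphi-\cot\varphi'|\le E+|s^3-s'^3|/\sigma\le E+4Es'/\sigma\le3E.$$
Also $s^3\ge s'^3/3$ and $|\sin\varphi|\le2\sqrt q$. The identity $|\sin(\varphi-\varphi')|=\sigma|\sin\varphi|\,|\cot\varphi-\cot\varphi'|$ now yields $\omega\le36\sigma\sqrt q\,E/s'^3$. Hence
$$\Lambda\lesssim qE^2/s'^4.\tag{A.4}$$

If $\sigma^2\le E/\alpha'$, then (A.4) gives $\Lambda\lesssim E^3/(\alpha's'^4)\le E^2/(\alpha's'^2)$. Otherwise $q\le2\sigma^2$. In that case, either $\Lambda\le8E$, or (A.2), (A.3) and (A.4) multiply to give
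$$\Lambda^4\lesssim(s'^2)^2\cdot\frac{E^2}{\alpha^2\sigma^2}\cdot\frac{\sigma^2E^2}{s'^4}=\frac{E^4}{\alpha^2}.$$
This proves (A.1) in all cases.

**Step 4: The pricing map.** For $b\in B$, choose $(p',t')$ attaining $r_{\alpha'}(b)$. Set $\Phi^\circ(b)=t'$ if $s'^2\ge\rho/\sqrt{\alpha'}$, and $\Phi^\circ(b)=(\bar t',\bar t')$ otherwise. For any $(p,t)$ we have $e\le|u_\alpha(p,t)-b|+r_{\alpha'}(b)$.

In the first case (A.1) applies, and its last term is at most $e^2/(\rho\sqrt\alpha)$. In the second case the loss is $s^2+(\bar t-\bar t')^2\le\rho/\sqrt\alpha+4e$. Since $e\le(\rho^2+e^2)/\rho$, the loss is $\lesssim\Gamma_\alpha(\rho^2+e^2)$ in both cases.

Finally, take finitely many points $b\in B$ whose open $\rho$-balls cover $B$. Let $\Phi_{\alpha'}(v)$ be the average of the $\Phi^\circ(b)$ with weights proportional to $(\rho-|v-b|)_+$. This map is continuous. The loss is convex in the prices, and $|u_\alpha(p,t)-\cdot|$ and $r_{\alpha'}$ are 1-Lipschitz, so the lemma follows. ∎

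### A.6 Lemma 4.7

**Step 1: One observation.** Let $\psi$ be clipping to $[-1,1]$. Then $\exp(\pm\psi(\xi))\le1\pm\xi+\xi^2$ for all real $\xi$. Put
$$w_j=\frac{z_j}{64\beta^2},\qquad q_j=4\beta^2|w_j|^2\le1,\qquad g_j=\langle w_j,u-v\rangle,\qquad Z_j=\frac{\exp\psi(\langle w_j,U-v\rangle)}{1+q_j}.$$
Since $\mathbb E[|U-v|^2\mid X]\le4\beta^2$, we have $|g_j|\le1$ and
$$\mathbb E[Z_j\mid X]\le1+\frac{g_j}{1+q_j},\qquad\mathbb E[Z_j^{-1}\mid X]\le(1+q_j)(1-g_j+q_j)\le1-g_j+4q_j.\tag{A.5}$$

**Step 2: The forecasts.** Let $W_{j,i}$ be the product of the factors $Z_j$ over observations $l\le i$, evaluated at $v=v_l(X_l)$, with $W_{j,0}=1$. Define
$$F(x,v)=\sum_jW_{j,i-1}\frac{w_j(x,v)}{1+q_j(x,v)}.$$
By Brouwer's theorem, $v\mapsto\mathrm{Proj}_B(v+F(x,v))$ has a fixed point $v_i(x)$. It can be chosen measurably in $x$ and the past, by the measurable maximum theorem. It satisfies $\langle F(x,v_i(x)),b-v_i(x)\rangle\le0$ for all $b\in B$.

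Taking $b=u(x)$, the first part of (A.5) shows that $\sum_jW_{j,i}$ is a supermartingale. So $\max_jW_{j,n}\le4|J|/\delta$ with probability at least $1-\delta/4$.

**Step 3: Conclusion.** Let $G_{j,i}=\int(g_j-4q_j)(x,v_i(x))\,d\mathbb P_X(x)$. By the second part of (A.5), $\exp(\sum_{l\le i}G_{j,l})/W_{j,i}$ is a supermartingale. With probability at least $1-\delta/4$, its final value is at most $4|J|/\delta$ for all $j$. On both events, $\sum_iG_{j,i}\le2\log(4|J|/\delta)$. The lemma follows because
$$g_j-4q_j=\frac{2\langle z_j,u-v\rangle-|z_j|^2/2}{128\beta^2}.\qquad∎$$

### A.7 Theorem 4.9

The objective defining $p_j$ is a quadratic in $p$ with leading coefficient at most $-4\alpha^2$. Hence $p_j$ is unique and continuous in $(g(x),v)$, and Lemma 4.7 applies. Since $|J|=|\mathcal F|^2n(n+1)$, its bound is $\lesssim\kappa\rho^2$. We work on its event.

**Step 1: The tests at the truth.** Let $\eta(x)=\mathbb P(D=+1\mid X=x)$, $a^\circ=\lceil na\rceil/n$ and $u^\circ=u_{a^\circ}(\eta,f^\circ)$. We have $\mathbb E[S\mid X]=a(2\eta-1)$, $\mathbb E[SH_1\mid X]=a\mathbb E[DH_1\mid X]$ and $|a-a^\circ|\le1/n\le\rho$. Assumption M$_3$ therefore gives $\mathbb E|u-u^\circ|^2\le8\rho^2$.

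Fix $j=(f^\circ,a^\circ,\alpha')$. Both $\lambda_j$ and $u_{a^\circ}$ are affine in $p$, so first-order optimality of $p_j$ gives
$$\lambda_j(\eta)-\lambda_j(p_j)\le2\langle z_j,u^\circ-v\rangle-2|z_j|^2.$$
Also $2\langle z_j,u^\circ-u\rangle\le|z_j|^2/2+2|u^\circ-u|^2$. By Lemma 4.7, simultaneously for all $\alpha'$,
$$\bar{\mathbb E}\big[\lambda_j(\eta)-\lambda_j(p_j)+|z_j|^2\big]\le\bar{\mathbb E}\big[2\langle z_j,u-v\rangle-\tfrac12|z_j|^2\big]+16\rho^2\lesssim\kappa\rho^2.\tag{A.6}$$
For $\alpha'=0$ we have $\lambda_j\equiv0$ and $r_{a^\circ}(v)\le|z_j|$. Hence $\bar{\mathbb E}r_{a^\circ}^2\lesssim\kappa\rho^2$.

**Step 2: Selection.** Let $T_\alpha=n^{-1}\sum_ir_\alpha(v_i(X_i))^2$. Its summands lie in $[0,4\beta^2]$, and their conditional means given the past average to $\bar{\mathbb E}r_\alpha^2$. On $[0,1]$, $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. The resulting exponential supermartingales give, with probability at least $1-\delta/2$, for all $\alpha\in\mathcal A$,
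$$T_\alpha\le2\bar{\mathbb E}r_\alpha^2+\frac{4\beta^2\log(4n/\delta)}n,\qquad\bar{\mathbb E}r_\alpha^2\le2T_\alpha+\frac{8\beta^2\log(4n/\delta)}n.$$
For $A_1$ large enough, $a^\circ$ passes the selection step. Therefore $\hat a\ge a^\circ$ and $\bar{\mathbb E}r_{\hat a}^2\lesssim\kappa\rho^2$.

**Step 3: The risk.** Take $j=(f^\circ,a^\circ,\hat a)$. Lemma 4.6 gives $\lambda_j(p_j)\le\rho^2+|z_j|^2+r_{\hat a}(v)^2$. Adding this to (A.6) yields $\bar{\mathbb E}\lambda_j(\eta)\lesssim\kappa\rho^2$. By Jensen's inequality and $\Gamma_{a^\circ}\le\Gamma_a$,
$$\mathbb E(\hat f_D-f_D^\circ)^2\le A_0\Gamma_{a^\circ}\bar{\mathbb E}\lambda_j(\eta)\lesssim\kappa\Big(\frac\rho{\sqrt a}+\frac{\rho^2}{a^2}\Big).$$
The theorem follows from $\mathcal E(\hat f)\le2\mathbb E(\hat f_D-f_D^\circ)^2+2\rho^2$. ∎

### A.8 Theorem 4.10

We use Assouad's lemma, combined with Pinsker's inequality, in the following form. Suppose populations are indexed by $\nu\in\{\pm1\}^I$ and satisfy three conditions:

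- $\mathcal E(f)\ge\sum_{l\le I}e_l(f,\nu_l)$ for some functions $e_l\ge0$;
- $e_l(f,1)+e_l(f,-1)\ge w$ for all $f$ and $l$;
- flipping one sign changes the law of one observation by $\chi^2\le1/(2n)$.

Then every estimator has worst-case expected error at least $Iw/4$.

Throughout, $X$ is uniform on $[d]$ and independent of $D$. Let $b_y(t)$ be the $\mathrm{Bin}(m,t)$ probability of $y$. It is a polynomial of degree $m$ in $t$, and is at least $4^{-m}$ on $[1/4,3/4]$. Note that $a\le1/2$. In this proof, constants may depend on $m$, and $c>0$ is a small constant.

**Two groups: parts (a) and (b).** Let $\mathbb P(D=+1)=\eta\le1/2$ and $0<\Delta\le1/4$. Set
$$\mu(l,+)=\tfrac12+\nu_l(1-\eta)\Delta,\qquad\mu(l,-)=\tfrac12-\nu_l\eta\Delta.$$
Let $\mathcal F$ consist of all functions taking these four values. We may take $w=\eta\Delta^2/d$, so the lower bound is $\eta\Delta^2/4$ whenever the $\chi^2$ condition holds.

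Given $X=l$, the outcome $(mY,S)=(y,s)$ has probability $\mathbb E[b_y(\mu)(1+aDs)]/2\ge4^{-m-1}$. This is a linear combination, with bounded coefficients, of $\mathbb E(\mu-\frac12)^j$ and $a\mathbb E[D(\mu-\frac12)^j]$ for $j\le m$. Flipping $\nu_l$ affects only odd $j$, for which
$$\big|\mathbb E(\mu-\tfrac12)^j\big|=\eta(1-\eta)\Delta^j\big|(1-\eta)^{j-1}-\eta^{j-1}\big|,\qquad\big|\mathbb E[D(\mu-\tfrac12)^j]\big|\le2\eta\Delta.$$
The first quantity vanishes if $j=1$ or $\eta=1/2$. Therefore
$$\chi^2\lesssim\frac{\eta^2\Delta^2}d\Big(a^2+\Delta^4\,\mathbf 1\{m\ge3,\ \eta\ne\tfrac12\}\Big).$$
Each of the following choices makes $\chi^2\le1/(2n)$.

- If $\rho_0\le a^{3/2}$, take $\Delta=\sqrt a/4$ and $\eta=c\rho_0a^{-3/2}$. The bound has order $\rho_0/\sqrt a$, which here is at least $\rho_0^2/a^2$.
- If $\rho_0>a^{3/2}$, take $\eta=1/2$ and $\Delta=c\min\{1,\rho_0/a\}$. The bound has order $\min\{1,\rho_0^2/a^2\}$, and here $\rho_0^2/a^2>\rho_0/\sqrt a$.
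- If $m\le2$, take $\Delta=1/4$ and $\eta=c\min\{1,\rho_0/a\}$. The bound has order $\eta$.

The first two choices prove (a). The third proves (b) for $K=2$.

**Three or more groups: part (b).** Form $\lfloor(K-1)/2\rfloor\ge K/4$ disjoint pairs of groups, each of these groups having probability $\eta\le1/K$. The other groups share the remaining mass and have mean $1/2$. In each cell, one sign per pair decides which member has mean $1/4$ and which has mean $3/4$. Thus $|\mathcal F|=3^d$, $I\ge dK/4$ and $w=\eta/(4d)$. We have
$$\mathbb P(mY=y,S=k\mid X)=\bar\pi\,\mathbb P(mY=y\mid X)+a\,\mathbb P(D=k)\,b_y(\mu(X,k))\ge\frac{4^{-m}}{2K}.$$
A flip leaves the law of $Y$ given $X$ unchanged. It alters $2(m+1)$ of these probabilities in one cell, each by at most $a\eta$. Hence $\chi^2\lesssim Ka^2\eta^2/d$. Taking $\eta=\min\{1/K,\ c\rho_0/(a\sqrt K)\}$ gives a bound of order $K\eta$, as claimed.

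**Part (c).** Let $\mathcal F=\{0,1\}^{[d]}$, $Y=\mathbf 1\{D=+1\}$ and $\mathbb P(D=+1)=\eta=\frac14\min\{1,\rho_0/a\}$. The corrected risk weights the loss of $f_+$ by $(1+S/a)/2$, whose absolute value lies in $[1/(4a),1/a]$. Its minimizer therefore sets $\hat f_+(l)=0$ whenever $\sum_i\xi_i<0$, where
$$\xi_i=\mathbf 1\{X_i=l\}\,D_i(1+S_i/a)/2.$$
Here $\mathbb E\xi_i=\eta/d$, $\operatorname{Var}\xi_i\ge1/(32a^2d)$ and $\mathbb E|\xi_i-\mathbb E\xi_i|^3\le8/(a^3d)$. By the Berry–Esseen theorem,
$$\mathbb P\Big(\sum_i\xi_i<0\Big)\ge\mathbb P\big(N(0,1)<-\sqrt2\big)-O(\rho_0).$$
This is bounded away from zero once $n/d$ is large. Each such cell adds $\eta/d$ to $\mathcal E(\hat f)$, which proves (c).

**Part (d).** Let $D$ be uniform and $Y$ Bernoulli. Compare group means $(1,0)$ under $a$ with group means $(3/4,1/4)$ under $2a$. In both cases $\mathbb EY=1/2$, $\mathbb ES=0$ and $\mathbb E[SY]=a/2$, so the observations have the same law. The means differ by $1/4$ in each group, so the two errors of any rule sum to at least $1/32$. ∎
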